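# A Cube-Root Law for Truncated Gradient Methods in Online Sparse Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Online sparse sliced inverse regression alternates a one-observation gradient step with a truncation. We determine, up to logarithmic factors, how many observations $n\le p$ such a method needs. Consider a Gaussian linear model with $p$ covariates and an $s$-sparse unit coefficient vector, where $s$ and $p/s$ exceed a power of $\log p$. Take any permutation-symmetric shrinkage rule, convex or not, with deterministic non-increasing learning rates and bounded average prediction loss. We show that in the worst case it needs order $(s^2p)^{1/3}/\log^2p$ observations to estimate the coefficients. For coordinatewise rules with a constant learning rate, the same exponent is needed to estimate even the direction, under a suitable correlated design. Conversely, for Gaussian covariates with a diagonally dominant correlation matrix, truncated gradient with a constant learning rate and a moving threshold succeeds with $(s^2p)^{1/3}\operatorname{polylog}p$ observations. Monotonicity of the learning rate is essential: under the same covariance condition, a cyclic warm-up gives squared error $O(s\log^3p/n)$. Both constructions yield estimators of the central subspace in multiple-index models.

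## 1. Introduction

Sufficient dimension reduction seeks the smallest subspace $S_{y|x}=\operatorname{col}(B)$ such that
$$y\perp\!\!\!\perp x\mid B^Tx,\qquad x\in\mathbb R^p,\quad B\in\mathbb R^{p\times d}.$$
Li [9] introduced sliced inverse regression (SIR) for this purpose. When only $s$ covariates matter, the Lasso-SIR of Lin, Zhao and Liu [10] regresses an artificial response on $x$ with an $L_1$ penalty. Under their conditions its squared error is $O(s\log p/(n\lambda))$, where $\lambda$ is the signal strength.

For data streams, Cai, Li and Zhu [2] proposed an online SIR that updates a $p\times p$ matrix. Cheng, Cui and Xu [3] avoided this matrix by replacing the Lasso with the truncated gradient of Langford, Li and Zhang [7]. Their consistency statement gives no dependence on $p$, but their experiments show one. In their linear model with $n=1000$, the error rises from $0.0066$ to $0.1190$ as $p$ goes from $20$ to $1000$, while that of Lasso-SIR stays below $0.002$. They leave this gap open. Is it a matter of tuning, or is there a limit to what truncating the current estimate can achieve?

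Earlier work does not decide this question.

- General bounds for truncated and proximal stochastic gradients [4, 5, 7] involve the total second moment or variance of the gradient, which is of order $p$ here.
- Nearly dimension-free rates are known for other algorithms, which use dual averaging, non-Euclidean steps or separate selection statistics [1, 6, 13, 15].
- The lower bounds of Levy and Duchi [8] concern linear updates. The memory bound of Steinhardt and Duchi [14] gives no obstruction once $p$ numbers may be stored.
- Wang, Mattingly and Lu [17] describe regularized stochastic gradients when $n$ is proportional to $p$.
- Zhou and Lin [18] give examples in which frequent hard thresholding keeps a relevant variable out of the support.

In this article we find the limit, and it is $(s^2p)^{1/3}$ observations. There are three contributions.

1. We prove a lower bound in the Gaussian linear model for all symmetric shrinkage rules with deterministic non-increasing learning rates. An accurate estimate at time $n$ forces a large cumulative prediction loss before that time.
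2. We attain the bound, up to logarithms, by moving the threshold of truncated gradient. This assumes Gaussian covariates with a diagonally dominant correlation matrix. A Euclidean gradient method with a constant learning rate can therefore be consistent with $p$ almost as large as $n^3/s^2$.
3. Under the same covariance condition, we show that the polynomial dependence on $p$ disappears if the learning rate is allowed to increase.

The exponent has an informal explanation. A coefficient of size $\delta=s^{-1/2}$ must be watched for about $\delta^{-2}$ steps before it can be told from zero. Its only record is its own value, which meanwhile wanders to about $\gamma/\delta$, where $\gamma$ is the learning rate. Examining all $p$ coordinates thus costs a cumulative loss of $p\gamma^2\delta^{-4}$. The estimate can reach its target only if $\gamma\gtrsim1/n$, so a loss of order $n$ requires $n^3\gtrsim s^2p$.

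Section 2 describes the methods and Section 3 states the results. Section 4 concludes, and the Appendix contains the proofs.

## 2. Sparse Online Sliced Inverse Regression

Let $Ex=0$ and $\Sigma=\operatorname{cov}(x)$. For an artificial response $\tilde y$, the least squares step aims at
$$\beta=\Sigma^{-1}E(x\tilde y).$$
If $\tilde y$ is a function of $y$ and Li's linearity condition holds, then $\beta\in S_{y|x}$.

### 2.1. The Artificial Response Variable

For the lower bounds we use the linear model
$$\tilde y=y=x^T\beta+\varepsilon,\qquad x\sim N(0,\Sigma),\quad \varepsilon\sim N(0,1)\text{ independent of }x. \tag{2.1}$$
The artificial response of Lasso-SIR is a sliced estimate of a multiple of $E(\beta^Tx\mid y)$, which is proportional to $y$ in this model. We thus give the algorithm the ideal response and study the truncation step alone.

For general models we fix slices $\mathcal Y_1,\dots,\mathcal Y_H$ and, as in [2], regress their indicators on $x$. The targets are the columns of
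$$M=\Sigma^{-1}\big(E[x1\{y\in\mathcal Y_1\}],\dots,E[x1\{y\in\mathcal Y_H\}]\big).$$
We estimate each column by Algorithm 1 below and take $\hat B$ to be the top $d$ left singular vectors of the result. The memory and the time per observation are $O(pH)$.

### 2.2. The Algorithm

A *shrinkage method* starts at $w_0=0$ and computes
$$r_t=\tilde y_t-x_t^Tw_{t-1},\qquad u_t=w_{t-1}+\gamma_tr_tx_t,\qquad w_t=T_t(u_t). \tag{2.2}$$
The learning rates $\gamma_t\ge0$ are deterministic. The map $T_t:\mathbb R^p\to\mathbb R^p$ is measurable, may depend on $r_1,\dots,r_t$, commutes with permutations of the coordinates, and satisfies
$$|T_t(u)_k|\le|u_k|\quad\text{for all }k.$$
The method is *coordinatewise* if $T_t$ applies one scalar function to every coordinate.

No convexity, continuity or monotonicity of $T_t$ is required. Truncated gradient, with any gravities and thresholds, is coordinatewise. So are SCAD and MCP thresholding. Projection onto an $L_1$ ball and keeping only the largest entries are shrinkage rules that are not coordinatewise. Dual averaging and mini-batch methods lie outside the class.

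The cumulative loss of a method is
$$L_n=\sum_{t=0}^nE\|w_t-\beta\|^2 .$$
When $\Sigma=I$, this is its expected excess prediction loss along the stream.

Our upper bounds use truncated gradient with gravity at least $\theta_t/\gamma_t$, which is hard thresholding at $\theta_t$. The constants $c_0,C_1,\dots,C_5$ are fixed in the proofs.

**Algorithm 1** (truncated gradient with a moving threshold).

*Input:* a horizon $n$, an accuracy $\delta\le1$, and a start $w_0$, which is zero unless stated otherwise.

1. Put $K=8\lceil C_1\delta^{-2}\log p\rceil$, $\omega=C_2\log p$ and $b=\gamma K\delta/8$, with $\gamma$ given by the chosen schedule.
2. For $t=1,\dots,n$, compute $u_t$ by (2.2) and set $w_{t,k}=u_{t,k}1\{|u_{t,k}|>\theta_t\}$.
3. Take $(\gamma_t,\theta_t)$ from Schedule A or B, except that $\theta_n=C_5\delta$.

*Schedule A (constant rate).* Let $\gamma_t=\gamma=C_3(\log p)/n$. Put $q=\gamma\delta^{-1}\log^{C_4}p$ and define $z$ by $P(|N(0,1)|>z)=q$. A *period* consists of $K$ steps. Use $\theta_t=b$ at the last step of a period and $\theta_t=\gamma z|r_t|$ otherwise.

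*Schedule B (cyclic warm-up).* Let $\gamma=c_0/K$ and $J=\lceil\log_2p\rceil$. A period consists of rounds $i=0,\dots,J$ of $K$ steps each, with learning rate $2^{i-J}\gamma$ in round $i$. In round $0$ use $\theta_t=0$, except for $2^{-J}b$ at its last step. Afterwards use $\theta_t=\gamma_t\omega$, except for $b$ at the last step of the period.

Inside a period of Schedule A, a zero coordinate is released exactly when $|x_{t,k}|>z$. Only a small random set of coordinates is therefore on trial at any time. This resembles pruning and regrowth in sparse network training [12].

## 3. Convergence Properties

The observations are independent and identically distributed. The following conditions are used where stated.

- **(C1)** $Ex=0$, and the sub-Gaussian norms of $x$ and $\tilde y$ are bounded by a constant.
- **(C2)** $\Sigma_{kk}=1$ and $\sum_{l\ne k}|\Sigma_{kl}|\le\rho<1$ for all $k$.
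- **(C3)** $M$ has at most $s$ nonzero rows and column space $S_{y|x}$, and its $d$th singular value is at least $\sqrt\lambda$.

The design $\Sigma_{kl}=0.3^{|k-l|}$ used in [3] satisfies (C2). Constants $c,C$ depend at most on $\rho$ and the bound in (C1). Throughout, $p$ is sufficiently large and $n\le p$.

**Theorem 1.** *In model (2.1) with $\Sigma=I$, let $\beta$ have $s$ entries $\pm\delta$ and the others zero, where $s\delta^2\le1$ and $\log^6p\le\delta^{-2}\le p/\log^6p$. If a shrinkage method with non-increasing learning rates has $E\|w_n-\beta\|^2\le\|\beta\|^2/2$, then*
$$L_n\ge c\min\Big\{\frac{p}{n^2\delta^4\log^6p},\ \frac{\sqrt p}{\delta\log^3p}\Big\}.$$

Theorem 1 does not exclude a very short $w_n$ that points in the right direction. The next result excludes it for coordinatewise rules with a constant learning rate, the form used in [3]. We write $P_w$ for the projection onto the span of $w$.

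**Theorem 2.** *Fix $\eta>0$ and let $\log^7p\le s\le p/\log^7p$. There are a constant $c_\eta>0$ and a model (2.1), with $\rho=1/2$ in (C2) and an $s$-sparse unit vector $\beta$, such that the following holds. Every coordinatewise method with a constant learning rate and*
$$n+L_n\le p^{-\eta}(s^2p)^{1/3}$$
*satisfies $\|P_{w_n}-P_\beta\|_F\ge c_\eta$ with probability tending to one as $p\to\infty$.*

We turn to the upper bounds. Let $S$ be the support of $\beta$, with $|S|\le s$.

**Theorem 3.** *Let $x\sim N(0,\Sigma)$ satisfy (C2). Let $\tilde y=f+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $(x,f)$. Assume either*

*(a) $f=x^T\beta$, $\|\beta\|\le1$, $w_0$ is supported in $S$, and $\|w_0-\beta\|\le1$; or*

*(b) $|f|\le1/\log p$ and $w_0=0$.*

*There is a constant $a$ such that, if*
$$s\delta^2\le\log^{-2}p,\qquad n\delta^2\ge\log^ap,\qquad n^3\delta^4\ge p\log^ap,$$
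*then with probability at least $1-p^{-20}$ Schedule A gives $\operatorname{supp}(w_n)\subset S$, $\|w_n-\beta\|_\infty\le C\delta$, and*
$$\max_{t\le n}\|w_t-\beta\|^2\le C\big(\|w_0-\beta\|^2+s\delta^2\big)+\frac{p\log^ap}{n^3\delta^4}.$$

The last term, summed over $n$ steps, agrees up to logarithms with the first term in Theorem 1. Together the two theorems give the cube-root law.

**Corollary 4.** *Consider (2.1) with $\Sigma=I$ and $\log^6p\le s\le p/\log^6p$. Put $n_*=(s^2p)^{1/3}$.*

*(i) If $\beta$ has $s$ entries $\pm s^{-1/2}$ and the others zero, every shrinkage method with non-increasing learning rates has*
$$L_n\ge c\min\{n,\ n_*/\log^2p\}.$$
*If also $E\|w_n-\beta\|^2\le1/2$ and $L_n\le Rn$ for some $R\ge1$, then $n\ge c\,n_*/(R\log^2p)$.*

*(ii) One truncated gradient method with non-increasing learning rates satisfies, for all $s$-sparse $\beta$ with $\|\beta\|\le1$ and all $1\le t\le p$,*
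$$E\|w_t-\beta\|^2\le C\min\{1,\ n_*\log^Cp/t\},\qquad L_t\le n_*\log^Cp .$$

The assumption that the learning rate does not increase cannot be dropped.

**Theorem 5.** *Assume (C1), (C2) and $n\ge Cs\log^3p$. With probability at least $1-p^{-20}$, Schedule B with $\delta^2=C\log^3p/n$ gives $\operatorname{supp}(w_n)\subset S$ and $\|w_n-\beta\|_\infty\le C\delta$.*

Finally we return to the central subspace.

**Theorem 6.** *Assume (C1)–(C3). Each bound below holds with probability at least $1-Hp^{-20}$, with tuning that uses neither $s$ nor $\lambda$.*

*(i) Let $x$ be Gaussian and $n\ge(s^2p)^{1/3}\log^Cp$. Apply Schedule A to the responses $1\{y\in\mathcal Y_h\}/\log p+\varepsilon$, where $\varepsilon$ is simulated standard normal noise. Then*
$$\|P_{\hat B}-P_B\|_F^2\le\frac{H\log^Cp}{\lambda}\sqrt{\frac{s^2p}{n^3}} .$$

*(ii) Let $n\ge Cs\log^3p$. Apply Schedule B to the responses $1\{y\in\mathcal Y_h\}$. Then*
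$$\|P_{\hat B}-P_B\|_F^2\le\frac{CHs\log^3p}{n\lambda}.$$

For fixed $H$, the rate in (ii) is that of Lasso-SIR up to a factor $\log^2p$.

## 4. Conclusion

In the Gaussian linear model, with non-increasing learning rates and bounded average loss, no symmetric shrinkage rule matches the Lasso. The best rule needs about $(s^2p)^{1/3}$ observations, and truncated gradient attains this number. Under (C2), a cyclic learning rate brings the same recursion within logarithmic factors of the batch rate.

The lower bounds use the ideal response (2.1), and we have not proved them for a response estimated from slices. The upper bounds assume diagonal dominance, which is stronger than the eigenvalue condition of Lasso-SIR. The logarithmic factors are not optimized, and the schedules have not been tested numerically.

## Appendix

### 1. Notation and a martingale bound

Write $\Delta_t=w_t-\beta$ and $r_tx_t=\mu_t+\xi_t$, where $\mu_t=-\Sigma\Delta_{t-1}$ is the conditional mean given the past. A product of sub-Gaussian variables is sub-exponential [16, §2.7]. Hence $v^T\xi_t$ has conditional sub-exponential norm at most $C(1+\|w_{t-1}\|)\|v\|$ for any predictable $v$.

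Let $Z_t$ be martingale differences with conditional sub-exponential norm at most $\nu$. Their conditional moment generating functions are at most $e^{Cu^2\nu^2}$ for $|u|\le c/\nu$. For deterministic $0\le\gamma_t\le\bar\gamma$ and $0<\epsilon\le\nu$, Chernoff's bound with parameter $c\epsilon/(\nu^2\bar\gamma)$ gives
$$\Big|\sum_t\gamma_tZ_t\Big|\le\epsilon\sum_t\gamma_t+\frac{C\nu^2\bar\gamma\log p}{\epsilon} \tag{A.1}$$
with probability at least $1-p^{-40}$. In particular, if $m\ge\log p$, a sum of at most $m$ of the $Z_t$ is bounded by $C\nu\sqrt{m\log p}$ with this probability.

### 2. Exchanging a relevant and an irrelevant coordinate

**Lemma 7.** *Run a shrinkage method in model (2.1). Suppose $x_j,x_k$ are standard normal and independent of each other and of the other covariates. Let $\beta_k=0$, $|\beta_j|\le\delta$ and $\log^6p\le\delta^{-2}\le p$. Put $W=\lfloor c/(\delta^2\log p)\rfloor$. Suppose $\gamma_t\ge\gamma_*$ for all $t\le t_*$, where $t_*\le n$ and $0<\gamma_*\le\delta^2$.*

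*Let $\mathcal E$ be an event determined by the $w_t$ with $t_*\le t\le\min(t_*+W,n)$. Let $\mathcal E'$ be the same event with coordinates $j$ and $k$ exchanged. Then*
$$P(\mathcal E)\le4P(\mathcal E')+\frac{C\delta^4\log^6p}{\gamma_*^2}\sum_{t\le n}Ew_{t,k}^2+Cp^{-3}.$$

*Proof.* Put $A^2=cW/\log^4p$ and $\ell=A\gamma_*$. For large $p$ we have $A\ge1$, $4\ell\le\delta$ and $\Lambda:=\log(4A)\le\log p$. Write $v_t=(w_{t,j},w_{t,k})$, and set $w_t=0$ for $t<0$.

Let $\mathcal G_t$ be the event that $\|v_i\|_\infty\le\ell$ for at least $W/2$ of the times $i\in[t-W,t)$. We first prove that, for any $t\le t_*$ and any $\mathcal E$ determined by the iterates at times $t,\dots,t+W$,
$$P(\mathcal E\cap\mathcal G_t)\le4P(\mathcal E')+5p^{-4}. \tag{A.2}$$

*Step 1: a symmetric law.* Define $P_0$ by adding to $y_i$, at every step $i\in(t-W,t+W]$, the quantity
$$h_i=-\beta_jx_{i,j}+(w_{i-1,j}x_{i,j}+w_{i-1,k}x_{i,k})1\{\|v_{i-1}\|\le\delta\}.$$
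Under either law, the log likelihood ratio is a sum of at most $2W$ terms $\pm h_i\varepsilon_i\pm h_i^2/2$. Each has conditional mean $O(\delta^2)$ and sub-exponential norm $O(\delta)$. By (A.1) and the choice of $W$, the ratio lies in $[1/2,2]$ except with probability $p^{-4}$, under both laws. It therefore suffices to show
$$P_0(\mathcal E\cap\mathcal G_t)\le P_0(\mathcal E')+p^{-4}. \tag{A.3}$$

The modified steps are symmetric in $j,k$: exchanging these coordinates in the state and in the covariates preserves the residual and exchanges them in the next state. If $t\le W$, then (A.3) follows from $w_0=0$. Assume now that $t>W$.

*Step 2: reflection.* We use the idea of reflection coupling [11]. At a modified step with $\|v_{i-1}\|\le\delta$, the residual $r_i$ is conditionally centered normal with variance at least one. Moreover, $(x_{i,j},x_{i,k})$ is independent of $r_i$ and of the other covariates. Reveal the latter two first. We may then generate $(u_{i,j},u_{i,k})$ by running a planar Brownian motion from $v_{i-1}$ for the duration $\gamma_i^2r_i^2$. For $i\le t$, this duration is at least $\gamma_*^2$ with conditional probability at least $0.3$.

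Call step $i$ a *crossing* if this Brownian path meets the diagonal of the plane. Suppose the first crossing is at step $i$. By the reflection principle, the conditional law of $u_i$ is invariant under the exchange, given the past and $r_i$. The same then holds for $w_i,\dots,w_{t+W}$. Hence $\mathcal E$ and $\mathcal E'$ have equal $P_0$-probability on the event that a crossing occurs by time $t$. It remains to bound by $p^{-4}$ the probability of $\mathcal G_t$ without a crossing.

*Step 3: small coordinates cross.* Start a step with $\|v\|\le2\ell$, and concatenate the Brownian pieces. This gives a planar Brownian motion interrupted by jumps, and the jumps do not increase $\|v\|$. Stop at the first Brownian time $\zeta$ at which $\|v\|\le\gamma_*$ or $\|v\|=4\ell$. Until then $\|v\|\le\delta$, so Step 2 applies.

Put $\varrho=\max(\|v\|,\gamma_*)$. Since $\log\|v\|$ is harmonic, the stopped process $\log\varrho$ is a bounded supermartingale. The exit is therefore at the inner boundary with probability at least $(\log2)/\Lambda$.

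The function $\log\varrho-\varrho^2/(32\ell^2)$ increases on $[\gamma_*,4\ell]$, has oscillation at most $\Lambda$ there, and has Brownian drift $-1/(16\ell^2)$. Thus $E_0\zeta\le16\ell^2\Lambda$, and
$$P_0(\zeta>64\ell^2\Lambda^2)\le\frac1{4\Lambda}.$$
Let $N=\lceil CA^2\Lambda^2\rceil$. By a binomial tail bound, the probability that $N$ steps are completed before $\zeta$ with total duration at most $64\ell^2\Lambda^2$ is at most $e^{-cN}\le1/(4\Lambda)$. So $\|v\|\le\gamma_*$ occurs within $N$ steps with probability at least $0.19/\Lambda$.

If at that moment a duration of at least $\gamma_*^2$ remains in the step, a crossing follows with probability at least $0.3$. Otherwise the step ends with $\|v\|\le2\gamma_*$ with probability at least $0.3$, and the next step then crosses with probability at least $c$. In total, a crossing occurs within $N+1$ steps with conditional probability at least $c/\Lambda$.

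Start such a trial whenever $\|v\|_\infty\le\ell$, no trial is running, and at least $N+1$ steps remain until $t$. On $\mathcal G_t$ there are at least $W/(2N+2)-1$ trials. They all fail with probability at most $p^{-4}$, provided the constant in $A^2$ is small. This proves (A.3) and (A.2).

*Step 4: chaining the windows.* For $i\ge1$, let $\mathcal H_i(j)$ be the event that $|w_{t,j}|>\ell$ for more than $W/4$ of the times in $[t_*-iW,\,t_*-(i-1)W)$. Define $\mathcal H_i(k)$ likewise. These events are empty for $i>n$. If neither $\mathcal H_{i+1}(j)$ nor $\mathcal H_{i+1}(k)$ occurs, then $\mathcal G_{t_*-iW}$ does. By (A.2),
$$P(\mathcal H_i(j))\le P(\mathcal H_{i+1}(j))+P(\mathcal H_{i+1}(k))+4P(\mathcal H_i(k))+5p^{-4}.$$
Summing over $i$, and applying (A.2) once more at $t_*$, gives
$$P(\mathcal E)\le4P(\mathcal E')+5\sum_iP(\mathcal H_i(k))+Cp^{-3}.$$
By Markov's inequality the sum is at most $4\sum_tEw_{t,k}^2/(W\ell^2)$. Finally, $W\ell^2\ge c\gamma_*^2/(\delta^4\log^6p)$. ∎

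### 3. Proof of Theorem 1

Assume $L_n<\infty$ and put
$$\gamma_*=10^{-4}\min\{1/n,\ \delta/\sqrt{L_n},\ \delta^2\}.$$
We claim that
$$L_n\ge\frac{c\,p\gamma_*^2}{\delta^4\log^6p}. \tag{A.4}$$
The first two cases of the minimum give the two terms of the theorem. The third gives $L_n\ge cp/\log^6p\ge c\sqrt p/(\delta\log^3p)$.

Suppose (A.4) fails for a small $c$. Fix $j\in S$ and $k\notin S$. The coordinates outside $S$ are exchangeable, so $\sum_tEw_{t,k}^2\le2L_n/p$. Let $t_*$ be the last time $t\le n$ with $\gamma_t\ge\gamma_*$, or zero if there is none. By monotonicity, $\gamma_t\ge\gamma_*$ for all $t\le t_*$.

If $t_*+W\le n$, choose $t_1\in[t_*,t_*+W]$ with $Ew_{t_1,k}^2\le2L_n/(pW)$. This is $o(\delta^2)$, because $L_n\le p/\log^6p$. Otherwise take $t_1=n$, where the assumed accuracy gives $Ew_{n,k}^2\le s\delta^2/p=o(\delta^2)$. In both cases Lemma 7 shows that
$$\mathcal A=\{|w_{t_1,j}|\le\delta/100\}$$
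has probability at least $0.99$.

For $t>t_1$ we have $\gamma_t<\gamma_*$ and $u_{t,j}=(1-\gamma_t)w_{t-1,j}+\gamma_t\beta_j+\gamma_t\xi_{t,j}$. By shrinkage and convexity,
$$E(w_{t,j}^2\mid\text{past})\le w_{t-1,j}^2+\gamma_*\delta^2+3\gamma_*^2(1+\|\Delta_{t-1}\|^2).$$
Therefore
$$E(w_{n,j}^21_{\mathcal A})\le10^{-4}\delta^2+n\gamma_*\delta^2+3\gamma_*^2(n+L_n)\le3\cdot10^{-4}\delta^2 .$$
Thus $P(|w_{n,j}|\le\delta/5)\ge0.98$, and $E\Delta_{n,j}^2>\delta^2/2$. Summing over $j\in S$ contradicts the assumed accuracy. ∎

### 4. Proof of Theorem 2

Let $D=\lceil1/\eta\rceil+2$. Let $\Sigma_0$ be the $D\times D$ tridiagonal matrix with diagonal $1$ and off-diagonal $1/4$. Take independent groups of covariates of three kinds:

- $\lfloor s/(2D)\rfloor$ blocks with covariance $\Sigma_0$ and coefficients $\delta\Sigma_0^{-1}(1,0,\dots,0)^T$;
- $\lfloor s/2\rfloor$ isolated standard normal covariates with coefficient $\delta$;
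- the remaining standard normal covariates, which we call null, with coefficient zero.

Choose $\delta\asymp s^{-1/2}$ so that $\|\beta\|=1$. The last coefficient of a block has absolute value $\delta4^{1-D}/\det\Sigma_0$. Hence the isolated and the last coefficients are at least $2\kappa/\sqrt s$ in absolute value, for some $\kappa=\kappa(\eta)>0$.

Let $\mathcal E_i=\{|w_{n,i}|>\kappa\|w_n\|/\sqrt s\}$. At most $s/\kappa^2$ of these events occur together. By exchangeability, $P(\mathcal E_k)=O(s/p)$ for a null $k$. Put $\gamma_*=(s^2p)^{-1/3}\le\delta^2$.

*Case $\gamma\ge\gamma_*$.* For an isolated $j$, Lemma 7 with $t_*=n$ gives
$$P(\mathcal E_j)=O\big(s/p+\gamma_*L_n\log^6p\big)=o(1).$$

*Case $\gamma<\gamma_*$.* Number the coordinates of one block $1,\dots,D$. Put $\alpha=n\gamma\le p^{-\eta}$ and $m_i=\max_{t\le n}(Ew_{t,i}^2)^{1/2}$. Expanding $Eu_{t,i}^2$ and summing over $t$ gives
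$$m_i^2\le2\alpha m_i\max_t(E\mu_{t,i}^2)^{1/2}+\chi^2,\qquad \chi^2=C\gamma^2(n+L_n).$$
Here $\mu_{t,i}=\delta1\{i=1\}-(\Sigma w_{t-1})_i$. With $\bar m_i=\max_{i\le l\le D}m_l$, it follows that
$$\bar m_1\le2\alpha\delta+3\alpha\bar m_1+\chi,\qquad \bar m_i\le3\alpha\bar m_{i-1}+\chi\quad(i\ge2).$$
Thus $\bar m_i\le(3\alpha)^i\delta+2\chi$. Similarly, $m_k\le2\chi$ for a null $k$. Since $n\chi^2\le Cp^{-2\eta}$ and $n\le p$,
$$n(m_{D-1}^2+m_D^2+m_k^2)\to0 .$$

Let $P_0$ add $\sum_{i\in\{D-1,D,k\}}w_{t-1,i}x_{t,i}$ to every $y_t$. The last display gives $\mathrm{KL}(P\,\|\,P_0)\to0$, so the total variation distance tends to zero.

Under $P_0$ these three coordinates of $w$ drop out of the residual. As the rule is coordinatewise, they do not affect the other coordinates either. Also, $x_D$ and $x_k$ are independent standard normals, independent of the original response and of the covariates outside the three. So $w_{n,D}$ and $w_{n,k}$ are exchangeable under $P_0$, given the coordinates outside the three.

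Enlarge $\mathcal E_D$ and $\mathcal E_k$ by omitting coordinate $D-1$ from $\|w_n\|$. The enlarged events have equal $P_0$-probability, and the second still has $P$-probability $O(s/p)$. Hence $P(\mathcal E_D)=o(1)$.

In either case, Markov's inequality shows that, with probability tending to one, $\mathcal E_i$ fails for at least $s/(6D)$ coordinates with $|\beta_i|\ge2\kappa/\sqrt s$. If $w_n\ne0$, this gives
$$\|P_{w_n}-P_\beta\|_F^2\ge\min_\pm\big\|\beta\pm w_n/\|w_n\|\big\|^2\ge\kappa^2/(6D).$$
If $w_n=0$, the distance is one. ∎

### 5. The common part of the proofs of Theorems 3 and 5

Put $\delta_0=c_0\delta$, where $c_0$ is small in terms of $\rho$. Put $D_0=\|\Delta_0\|+\sqrt s\,\delta\le C$. In both schedules $\gamma K\le c_0$, so $b\le\delta_0$. We take $C_1$ large enough that $2\gamma\omega\le b$. Let $\tau$ be the first time at which
$$\|\Delta_t\|>C_\rho D_0+1/\log p,$$
where $C_\rho$ is large and depends only on $\rho$. For an interval $I$ of steps write $\Gamma(I)=\sum_{t\in I}\gamma_t$.

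Apply (A.1) to the noise stopped at $\tau$, and use a union bound. With $C_2$ and then $C_1$ large, the following hold up to step $\tau$ with probability at least $1-p^{-30}$:
$$\Big|\sum_{t\in I}\gamma_t\xi_{t,k}\Big|\le\delta_0\Gamma(I)+\frac{\bar\gamma K\delta}{32},\qquad \|r_tx_t\|_\infty\le\omega,\qquad z|r_t|\le\omega. \tag{A.5}$$
Here $k$ and $I$ are arbitrary, and $\bar\gamma$ is the largest learning rate on $I$, so the additive term is at most $b/4$. The last inequality concerns Schedule A only.

Assume (A.5), and consider times up to $\min(\tau,n-1)$. All thresholds are at most $b$, and those before the end of a period are at most $b/2$. One step moves a coordinate by at most $2b$. We say that coordinate $k$ is *reset* when $|u_{t,k}|\le\theta_t$. For a sign $\varsigma$, write $X_t=\varsigma w_{t,k}$.

*Step 1: no retreat against the drift.* If $\varsigma\mu_{i,k}\ge\delta_0$ on $(m,t]$, then
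$$X_t\ge X_m-2b. \tag{A.6}$$
Indeed, between resets $X$ falls by at most $b/4$. A reset can therefore occur only if $X_m\le5b/4$, and after the last reset $X_t\ge-b/4$.

*Step 2: an envelope.* Let $G$ be the entrywise absolute value of $\Sigma-I$. Its $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms are at most $\rho$. Put
$$e=(I-G)^{-1}|\Delta_0|,\qquad \bar e=e+5\delta_0(I-G)^{-1}\mathbf 1 .$$
We show by induction that $|\Delta_{t,k}|\le\bar e_k+4b$. Suppose $-\varsigma\Delta_{t,k}>\bar e_k$, and let $m<t$ be the last time at which this inequality fails. On $(m+1,t]$,
$$\varsigma\mu_{i,k}\ge\bar e_k-(G\bar e)_k-4b\ge\delta_0 .$$
Step $m+1$ contributes at most $2b$, and (A.6) contributes at most $2b$ more. This proves the claim.

Let $F=\{k\notin S:e_k\le\delta_0\}$. With constants depending only on $\rho$, the envelope gives
$$\|\Delta_{t,F^c}\|\le CD_0,\qquad \|\Delta_{t,F^c}\|_1\le C\sqrt sD_0,\qquad |\mu_{t,k}|\le C\delta_0\quad(k\in F). \tag{A.7}$$
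By (A.5) and the choice of $c_0$, a coordinate of $F$ that starts at zero satisfies
$$|u_{t,k}|\le\bar\gamma K\delta/8 \tag{A.8}$$
during $K$ steps at a rate $\bar\gamma$.

*Step 3: progress.* Put $N=\lfloor1/(2\gamma K)\rfloor$ for Schedule A and $N=1$ for Schedule B. In both cases $N+1$ periods have $\Gamma\le1$. We verify the following waiting property in Parts 6 and 7.

**(W)** If $\varsigma\mu_{t,k}\ge\delta$ throughout $N$ consecutive periods, then coordinate $k$ is nonzero at one of their $N+1$ endpoints.

We claim that (W) implies
$$X_t\ge X_m+\tfrac12\delta'(\Gamma(I)-1)-2b\quad\text{if }\varsigma\mu_{i,k}\ge\delta'\ge\delta\text{ on }I=(m,t]. \tag{A.9}$$
On a subinterval $I'$ without resets, $X$ gains at least $\delta'\Gamma(I')/2-b/4$. The first reset costs at most $b$. Afterwards $X\ge-b/4$, so at the end of each period either $X=0$ or $X>b$. By (W), the second alternative occurs within $N+1$ periods, unless $I$ ends first. From then on $X\ge3b/4$ inside periods and $X>b$ at their ends, so there is no further reset. Adding the pieces gives (A.9).

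*Step 4: contraction.* Suppose $\|\Delta_t\|_\infty\le U$ for all $t\ge t_0$, where $U\ge C\delta$. While $-\varsigma\Delta_{t,k}>(1+\rho)U/2$, the next drift satisfies
$$\varsigma\mu_{t+1,k}\ge(1-\rho)U/2\ge\delta .$$
By (A.9), this state cannot persist throughout $[t_0,t]$ once $\Gamma((t_0,t])\ge C$. Arguing from the last time it fails, as in Step 2, we obtain for all such $t$
$$\|\Delta_t\|_\infty\le(1+\rho)U/2+4b\le(3+\rho)U/4 .$$

Step 2 supplies an initial $U\le C$. Both schedules have $\Gamma([1,n-1])\ge C\log p$ with a constant as large as we wish, and $\delta\ge p^{-1/2}$. Provided $\tau\ge n$, iteration gives $\|u_n-\beta\|_\infty\le C_5\delta$ for a suitable $C_5$. The final threshold then removes all coordinates outside $S$ and leaves $\|\Delta_n\|_\infty\le2C_5\delta$.

For each schedule it remains to prove (W), and to bound $\|w_{t,F}\|$ so that $\tau\ge n$.

### 6. Proof of Theorem 5

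Write $b_i=2^{i-J}b$. By (A.8), the coordinates in $F$ stay below $b_0$ in round $0$ and are reset at its end. They remain zero for the rest of the period, because $\|r_tx_t\|_\infty\le\omega$. Thus $\|w_{t,F}\|\le\sqrt p\,b_0\le p^{-1/2}$. With (A.7), this gives $\tau\ge n$.

Suppose a period starts with $X=0$ and has $\varsigma\mu_{t,k}\ge\delta$ throughout. By (A.5), in round $i$ the partial sums of the gradient increments of $X$ are at least $-b_i/4$, and their total is at least $3b_i$. So the coordinate survives round $0$ with $X\ge3b_0$.

Inductively, in round $i\ge1$ it stays above $3b_{i-1}-b_i/4>b_i$, is not reset, and ends with $X\ge3b_i$. This proves (W). ∎

### 7. Proof of Theorem 3

We choose $a$ last. The assumptions then give $\log^2p/p\le q\le\delta/(8\omega)$ and $2\le z\le C\sqrt{\log p}$.

*The coordinates on trial.* The function
$$\phi(x)=\big\|\big((|x_k|-z+1/z)_+\big)_{k\le p}\big\|$$
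is $1$-Lipschitz, and normal tail bounds give $E\phi^2\le Cpq/z^2$. By Gaussian concentration, with probability at least $1-p^{-30}$, every step satisfies
$$\#\{k:|x_{t,k}|>z\}\le z^2\phi(x_t)^2\le C(pq+z^2\log p)\le Cpq .$$

By (A.8), $w_F$ vanishes at the start of each period and $\|w_{t,F}\|_\infty\le b$. A coordinate can leave zero, or change sign without being reset, only when $|x_{t,k}|>z$. Hence a period contains at most $CKpq$ releases, sign changes and resets of nonzero coordinates in $F$.

Let $g_t$ be the sign vector of $w_{t-1,F}$, extended by zero. Then $\|g_t\|^2\le CKpq$. For $k\in F$,
$$|w_{t,k}|\le|w_{t-1,k}|+\gamma g_{t,k}r_tx_{t,k},$$
except at the events just counted, each of which adds at most $2\gamma\omega$.

Diagonal dominance and (A.7) give
$$g_t^T\mu_t\le-(1-\rho)\|w_{t-1,F}\|_1+\rho\|\Delta_{t-1,F^c}\|_1\le C\sqrt sD_0 .$$
Apply (A.1) to the terms $g_t^T\xi_t1\{\|g_t\|^2\le CKpq,\ t\le\tau\}$. With probability at least $1-p^{-30}$, all their partial sums within a period are at most $CK\sqrt{pq\log p}\le CKpq$. Therefore
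$$\|w_{t,F}\|^2\le b\|w_{t,F}\|_1\le Cb\gamma K(\sqrt sD_0+\omega pq)\le D_0^2+\frac{p\log^{a-2}p}{n^3\delta^4}.$$
The last term is at most $\log^{-2}p$. With (A.7), this proves $\tau\ge n$ and the stated bound on the path.

*The waiting property.* Fix $k$, $\varsigma$, and a period that starts with coordinate $k$ at zero. Count time from the start of this period, and put
$$Y_t=X_t/\gamma,\qquad Z_t=\varsigma r_tx_{t,k},\qquad \bar b=b/\gamma=K\delta/8 .$$
Inside the period, $Y_t=Y_{t-1}+Z_t$, unless this number has absolute value at most $z|r_t|$, in which case $Y_t=0$.

Declare *success* at a time $t\le K/2$ if $Y_t\ge\bar b$. Also declare it if $t\ge\tau$, if (A.5) has failed by time $t$, or if $\varsigma\mu_{t+1,k}<\delta$. Before success, the next increment has conditional mean at least $\delta$, and $\|w_t\|\le C$.

Choose $\bar r=C\sqrt{\log\log p}$ so that $P(|r_t|>\bar r\mid\text{past})\le\omega^{-3}$. Put $y_0=z\bar r\in[1,\omega]$. Conditionally on the past,
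$$P(x_{t,k}>z,\ \varsigma r_t\ge2\bar r)\ge q':=\tfrac14q\,\Phi(-2\bar r-2),\qquad P(Z_t\ge1)\ge c. \tag{A.10}$$
In case (a), given $x_{t,k}>0$, the variable $\varsigma r_t$ is normal with positive mean and variance at least one. In case (b), $\|w_{t-1}\|\le C/\log p$, so $|f_t-x_t^Tw_{t-1}|\le2$ except with probability $2e^{-c\log^2p}\le q/4$, and $\varepsilon_t$ is independent of this event and of $x_t$. These facts prove the first bound. The second follows in the same way from the event $\{x_{t,k}>1,\ \varsigma r_t\ge1\}$. Note that $q'\ge q/\log^Cp$, with $C$ independent of $C_4$.

Let $\psi_+$ be the convex $C^1$ function that vanishes on $(-\infty,y_0]$ and has $\psi_+''=\omega^{-1}1_{[y_0,3\omega]}$. Put
$$\kappa=\frac{q'}{\omega\delta},\qquad \psi(y)=\psi_+(y)+\kappa(y-\omega)1\{y<0\}.$$
We claim that, before success,
$$E(\psi(Y_t)-\psi(Y_{t-1})\mid\text{past})\ge\frac{q'}{8\omega}. \tag{A.11}$$
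The event $\{|Z_t|>\omega\text{ or }z|r_t|>\omega\}$ affects the expectations below by $O(p^{-10})$, which is negligible. Outside it, with $y=Y_{t-1}$, there are four cases.

- If $y<0$, then $\psi(Y_t)\ge\kappa(y+Z_t-\omega)$. The mean gain is at least $\kappa\delta=q'/\omega$.
- If $0\le y\le y_0$, the first event in (A.10) causes no reset and gives $Y_t\ge2y_0$. The mean gain of $\psi_+$ is at least $q'/(2\omega)$.
- If $y_0<y\le2\omega$, convexity and (A.10) give $\psi_+$ a mean gain of at least $c/\omega$ before truncation. A reset lowers $\psi_+$ only if $|r_t|>\bar r$, and then by at most $\omega/2$. The net gain is at least $c/(2\omega)$.
- If $y>2\omega$, there is no reset and $\psi_+'(y)\ge1$. The mean gain is at least $\delta$.

When $y\ge0$, a negative $Y_t$ requires $|x_{t,k}|>z$. The negative part of $\psi$ therefore costs at most $2\kappa\omega q\le q'/(4\omega)$. This proves (A.11).

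Stop at the first success, or at the first $t\ge K/8$ with $Y_t\le0$, and call this time $\zeta$. If $Y$ stayed positive from $K/8$ to $K/2$ without success, then (A.5) would give
$$Y_{K/2}\ge3K\delta/16-\bar b/4\ge\bar b,$$
which is a success. Hence $\zeta\le K/2$.

Without success, $\zeta\ge K/8$ and $\psi(Y_\zeta)\le0$. With success, $\psi(Y_\zeta)\le3(\bar b+|Z_\zeta|)$. If $\pi$ is the conditional probability of success, optional stopping yields
$$6\bar b\,\pi+O(p^{-8})\ge\frac{q'}{8\omega}\cdot\frac K8(1-\pi).$$
Thus $\pi\ge cq'/(\omega\delta)$. For $C_4$ large, this gives $N\pi\ge40\log p$.

Take a union bound over $k$, $\varsigma$ and the starting period. With probability at least $1-p^{-30}$, no $N$ consecutive periods all start at zero and have no success.

In the situation of (W), and on the event (A.5), success can only mean $Y_t\ge\bar b$ for some $t\le K/2$. The coordinate then stays above $3\bar b/4>\omega$ and reaches at least $3\bar b/4+K\delta/4>\bar b$ at the end of the period. It is therefore not reset. This proves (W). ∎

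### 8. Proofs of Corollary 4 and Theorem 6

*Corollary 4(i).* Put $n_1=n_*/\log^2p$. Since $\sqrt{sp}/\log^3p\ge n_1$, Theorem 1 shows that $E\|\Delta_t\|^2\le1/2$ at any time $t\le n_1$ forces $L_t\ge cn_1$. If there is no such $t\le\min(n,n_1)$, then $L_n\ge\min(n,n_1)/2$. Both assertions follow.

*Corollary 4(ii).* Run Schedule A in stages $i=0,1,\dots$, each starting from the previous output, with
$$m_i=2^i\lceil n_*\log^{a+2}p\rceil\ \text{ steps},\qquad \delta_i^2=\frac{n_*\log^ap}{s\,m_i}.$$
Stop updating once $m_i>p$. The learning rates are non-increasing, and each stage meets the conditions of Theorem 3(a). The squared error is at most $C$ in stage $0$. It is at most $Cn_*\log^ap/m_i$ throughout each stage $i\ge1$, and also at the end of stage $0$. This gives the stated bound with probability at least $1-p^{-19}$.

To pass to expectations, set $\theta_t=\infty$ whenever $|r_t|>p$. This does not happen on the event (A.5). It ensures $\|w_t\|\le p\sum_{i\le t}\|x_i\|$, and so $E\|w_t\|^4\le Cp^{10}$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(p^{-4})$. Summing over $t$ bounds $L_t$. ∎

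*Theorem 6.* For (i), apply Theorem 3(b) to each slice with $\delta^2=\sqrt{p/n^3}\,\log^ap$, and multiply the outputs by $\log p$. For (ii), apply Theorem 5. The resulting matrix $\hat M$ satisfies $\|\hat M-M\|_F^2\le CHs\delta^2\log^2p$ in (i) and $\|\hat M-M\|_F^2\le CHs\delta^2$ in (ii).

The best rank-$d$ approximation $\hat M_d$ satisfies $\|\hat M_d-M\|_F\le2\|\hat M-M\|_F$. Hence
$$\sqrt{\lambda/2}\,\|P_{\hat B}-P_B\|_F=\sqrt\lambda\,\|(I-P_{\hat B})P_B\|_F\le\|(I-P_{\hat B})(M-\hat M_d)\|_F\le2\|\hat M-M\|_F .$$
Both bounds follow. ∎
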